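# A Banach space of type 2 and cotype 2+ε with no uniformly monotone operator and no uniformly continuous coercive operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform estimates for the regularized Ky Fan inequality rest on the uniform monotonicity or the uniform continuity of the duality mapping. For every $q>2$, we construct a separable, reflexive, smooth and strictly convex Banach space $E$ of type 2 and cotype $q$, with the Kadec-Klee property, in which no other operator can play either role. No mapping of a nonempty open subset of $E$ into $E^*$ is uniformly monotone, and every uniformly continuous mapping $A$ of the unit sphere into $E^*$ satisfies $\inf|\langle Ax,x\rangle|=0$. The same holds for $E^*$, and the restriction $q>2$ is sharp. As a by-product, every sequence of finite connected cubic graphs with girth tending to infinity embeds coarsely into $E$. In particular, some expanders do.

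**Keywords:** Ky Fan inequality; uniformly monotone operator; duality mapping; type and cotype; girth

## 1 Introduction

Optimization problems, saddle point problems and variational inequalities can all be written as an equilibrium problem, or Ky Fan inequality [2]: find $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. In a Banach space, many iterative methods approach it through the regularized problem
$$f(u,y)+\frac1r\langle Ju-Jx,y-u\rangle\ge0,\qquad\forall y\in C,\tag{1.1}$$
where $J$ is the duality mapping; see [3]. Qing and Lv [1] studied such a method without uniform convexity of the space. They retained uniform smoothness, under which $J$ is uniformly continuous and $J^{-1}$ is uniformly monotone on bounded sets.

These properties of $J$ confine the theory to superreflexive spaces. However, (1.1) makes sense with other operators in place of $J$, and they need not be gradients. One may therefore hope to find a substitute for $J$ in every space that is close enough to a Hilbert space in the sense of type and cotype. We show that no assumption on the type and cotype exponents guarantees one, except the assumption that characterizes Hilbert spaces. The obstruction comes from finite graphs of large girth.

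Section 2 contains definitions, related work and the known results that we use. In Section 3 we construct the space, and then draw consequences for the Ky Fan inequality and for expanders.

## 2 Preliminaries

Let $E$ be a real Banach space with unit sphere $U_E$. Recall that $E$ has the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs. The space has *type* $s\in[1,2]$, respectively *cotype* $q\in[2,\infty)$, if there is a constant $K$ such that every finite sequence in $E$ satisfies
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le K\Big(\sum_i\|x_i\|^s\Big)^{1/s},\quad\text{respectively}\quad\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le K\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\Big)^{1/2}.$$
Both properties pass to subspaces, and type passes to quotients.

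Let $C\subset E$. Recall that $A:C\to E^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *uniformly monotone* if, for every $t>0$,
$$\inf\{\langle Ax-Ay,x-y\rangle:x,y\in C,\ \|x-y\|\ge t\}>0.$$
No particular modulus is prescribed. A mapping $A:E\to E^*$ is *coercive* if $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

For a bifunction $f:C\times C\to\mathbb R$ on a convex set, we need three of the conditions of [1]:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Remark 2.1** A superreflexive space has an equivalent norm that is uniformly convex and uniformly smooth [4, 5]. The duality mapping of that norm is coercive, and it is uniformly monotone and uniformly continuous on bounded sets. Conversely, a continuous uniformly convex function, or a bump function with uniformly continuous derivative, forces superreflexivity [5, 6].

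**Remark 2.2** James [7] constructed a nonreflexive space of type 2. Pisier and Xu [8] obtained such spaces with cotype arbitrarily close to 2. These are the closest earlier results, but the converse in Remark 2.1 concerns only gradients.

Indeed, the standard witness of nonreflexivity is no obstruction for general operators. Consider, in the supremum norm, the convex set of nondecreasing sequences $u$ that have $u_0=0$ and are eventually equal to 1. Put $Au=(u_k^2-u_{k-1}^2)_{k\ge1}\in\ell_1$. With $z=u-v$ and $s=u+v$,
$$\langle Au-Av,u-v\rangle=\sum_kz_k(s_kz_k-s_{k-1}z_{k-1})\ge\frac12\sum_k(s_k-s_{k-1})z_k^2\ge\frac16\|z\|_\infty^3.$$
The last step uses $|z_k|\ge|z_j|-(s_j-s_k)$ for $k\le j$ and comparison with an integral.

**Remark 2.3** Our norm is modelled on the variation spaces of [8], with pieces of a graph in place of intervals. Its estimate adapts the classical chaining method. Testing a Banach space on finite reversible Markov chains goes back to Ball [9]; it was recently shown in [10] that nontrivial Markov type forces superreflexivity. The flow in Step 6 below is a vector-valued analogue of the bounded flows with positive divergence by which Block and Weinberger [11] detect nonamenability.

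We shall use the following known facts. A graph is *cubic* if all its degrees equal 3, and its *girth* is the length of a shortest cycle.

**Lemma 2.4** [12] *A monotone mapping from an open subset of a Banach space into the dual space is locally bounded.*

**Lemma 2.5** [13] *If a Banach space has type 2 and cotype $q$, then its dual has type $q/(q-1)$. Consequently, all its quotients have cotype $q$.*

**Lemma 2.6** [14] *There is a sequence of finite connected cubic graphs with girth tending to infinity that is an expander, that is, whose second largest adjacency eigenvalues stay bounded away from 3.*

**Lemma 2.7** *Vectors $h_i$ in a Hilbert space satisfy $\mathbb E\|\sum_i\varepsilon_ih_i\|^4\le3(\sum_i\|h_i\|^2)^2$.*

This follows by expanding the fourth power.

**Lemma 2.8** *If a family of subtrees of a finite tree has no $t$ pairwise disjoint members, then some set of fewer than $t$ vertices meets all its members.*

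To see this, root the tree and choose a member whose top vertex is deepest. Every member meeting it contains that vertex. Select the vertex, discard the members containing it, and repeat. The chosen members are pairwise disjoint.

## 3 Main results

**Theorem 3.1** *Let $q>2$. There is a separable, reflexive, smooth and strictly convex Banach space $E$ of type 2 and cotype $q$, such that $E$ and $E^*$ have the Kadec-Klee property, $J$ is weakly sequentially continuous, and the following statements hold. Let $W$ be $E$ or $E^*$, with any equivalent norm.*

*(a) For every nonempty open set $O\subset W$ and every monotone $A:O\to W^*$, there are $x_n,y_n\in O$ with*
$$\inf_n\|x_n-y_n\|>0,\qquad\langle Ax_n-Ay_n,x_n-y_n\rangle\to0.$$

*(b) Every uniformly continuous $A:U_W\to W^*$, monotone or not, satisfies*
$$\inf_{x\in U_W}|\langle Ax,x\rangle|=0.$$

*Proof* Fix $\theta\in(0,\frac14)$ with $q(\frac12-\theta)>1$, and define $p\in(2,4)$ by $1-2/p=\theta$. The symbol $\lesssim$ hides constants depending only on $q$ and $\theta$. Throughout, $R$ is a positive multiple of 16.

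**Step 1. A seminorm on a graph.**

Consider a finite connected graph with degrees at most 3 and no cycle of length at most $2R+1$. Let $d$ be its path metric, and write $v\sim w$ for adjacency. An *arc* is an ordered pair of adjacent vertices.

For an arc $(v,w)$, let $T(v,w)$ be the set of vertices $u$ such that $1\le d(v,u)\le R$ and the geodesic from $v$ to $u$ begins with $(v,w)$. A *piece* is a pair $(S,v)$, where $S$ is obtained from some $T(v,w)$ by deleting at most two vertices other than $w$, together with all vertices behind them as seen from $v$.

Let $x$ be an $\mathbb R^n$-valued function on the arcs, where $\mathbb R^n$ has the Euclidean norm. If $1\le d(u,v)\le R$, let $x_v(u)$ be the value of $x$ on the first arc of the geodesic from $u$ to $v$. For any vertex set $S$ not containing $v$, put
$$|x|_{S,v}^2=\frac1R\sum_{r=1}^R\Big|\sum_{u\in S,\ d(u,v)\le r}x_v(u)\Big|^2.\tag{3.1}$$
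This is a Hilbertian seminorm. If $1_S=\sum_l\pm1_{S_l}$ and no $S_l$ contains $v$, then $|x|_{S,v}\le\sum_l|x|_{S_l,v}$.

For $k\ge0$, define the seminorms
$$N_k(x)=\max\Big(\sum_l|x|_{S_l,v_l}^2\Big)^{1/2},\qquad[x]=\Big(\sum_{k\ge0}2^{-2\theta k}N_k(x)^2\Big)^{1/2}.\tag{3.2}$$
The maximum is over families of at most $2^k$ pieces whose sets $S_l$ are pairwise disjoint.

Write $x=(x_1,\dots,x_n)$ and $x_\varepsilon=\sum_i\varepsilon_ix_i$. Since $|x|_{S,v}^2=\sum_i|x_i|_{S,v}^2=\mathbb E|x_\varepsilon|_{S,v}^2$, we have
$$[x]^2\le\sum_i[x_i]^2,\qquad[x]^2\le\mathbb E[x_\varepsilon]^2.\tag{3.3}$$

**Step 2. A decomposition on trees.**

Suppose that the graph is a tree $\mathcal T$, and fix $x=(x_1,\dots,x_n)$. We shall construct finitely many vertex sets $K_1,K_2,\dots$ and Hilbertian seminorms $b_{j,m}$, $m\in K_j$, such that
$$|K_j|\le10\cdot2^j,\qquad\sum_ib_{j,m}(x_i)^2\le36\cdot2^{-j}N_{j-1}(x)^2,\tag{3.4}$$
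and such that every real function $y$ on the arcs satisfies
$$N_k(y)\le18\sum_jB_{j,k}(y),\quad\text{where}\quad B_{j,k}(y)^2=\max_{I\subset K_j,\ |I|\le2^k}\sum_{m\in I}b_{j,m}(y)^2.\tag{3.5}$$

For a vertex set $Q$, let $\partial Q$ be the set of edges with exactly one end in $Q$. Call $Q$ a *cell* if it is nonempty and connected and $|\partial Q|\le3$. A *neighbor* of $Q$ is a vertex outside $Q$ adjacent to it. The pieces are exactly the pairs
$$(\{u\in Q:d(u,v)\le R\},\,v),$$
where $Q$ is a cell and $v$ is a neighbor of $Q$.

Let $v$ lie outside a cell $Q$, and let $v'$ be the neighbor of $Q$ nearest to $v$. For $u\in Q$, the geodesic from $u$ to $v$ passes through $v'$. Thus each nonempty inner sum in (3.1) for $v$ is an inner sum for $v'$, with $r$ decreased by $d(v,v')$. Hence
$$|y|_{Q,v}\le|y|_{Q,v'}.\tag{3.6}$$

*The sets $K_j$.* Choose $j_0\ge1$ with $2^{j_0}\ge|\mathcal T|$. Call a cell $Q$ *$j$-heavy* if $|x|_{Q,v}^2>2^{-j}N_j(x)^2$ for some neighbor $v$. By (3.2), there are no $2^j$ pairwise disjoint $j$-heavy cells. In particular, no cell is 0-heavy. For $1\le j<j_0$, Lemma 2.8 gives a set $H_j$ of at most $2^j$ vertices meeting every $j$-heavy cell. Let $H_{j_0}$ be the set of all vertices.

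Put $M_0=\emptyset$. Let $M_j$ consist of $H_1\cup\dots\cup H_j$ and the vertices of degree 3 in the smallest subtree containing this union. The sets $M_j$ increase. A tree has no more vertices of degree 3 than leaves, so $|M_j|\le2^{j+2}$.

Every component of $\mathcal T\setminus M_j$ has at most two boundary edges. Otherwise it would contain the median of three of its neighbors, and this median belongs to $M_j$.

For $1\le j\le j_0$, let $K_j$ consist of the vertices outside $M_{j-1}$ that belong to $M_j$ or are adjacent to $M_{j-1}$. Then $|K_j|\le|M_j|+3|M_{j-1}|\le10\cdot2^j$.

*The seminorms $b_{j,m}$.* For $m\in K_j$, let $P_j(m)$ be the component of $\mathcal T\setminus M_{j-1}$ containing $m$. Each edge at $m$ splits $\mathcal T$ into two sides. The nonempty intersections of these sides with $P_j(m)$ are cells, and there are at most six of them. Define $b_{j,m}(y)^2$ as the sum of $|y|_{Q,v}^2$ over these cells $Q$ and their neighbors $v$.

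This sum has at most 18 terms. The cells avoid $M_{j-1}$, so none is $(j-1)$-heavy. This proves (3.4).

*Proof of (3.5).* Let $(S,v)$ be a piece arising from a cell $Q$. Call the ends in $Q$ of the edges of $\partial Q$ *terminals*. There are between one and three terminals. Obtain $Q_j$ from $Q$ by removing every component of $\mathcal T\setminus M_j$ that contains a terminal. Then
$$\emptyset=Q_0\subset Q_1\subset\dots\subset Q_{j_0}=Q,\qquad Q\cap M_j\subset Q_j,\qquad|\partial Q_j|\le9.$$

If $u\in Q_j$ is adjacent to a vertex $u'\notin Q_j$, then $u\in M_j$. Indeed, otherwise the component of $u$ in $\mathcal T\setminus M_j$ contains no terminal. Then $u$ is not a terminal, so $u'\in Q$. Also, $u'$ lies in that component or in $M_j$. In both cases $u'\in Q_j$, a contradiction.

Put $\Delta_j=Q_j\setminus Q_{j-1}$. This set avoids $M_{j-1}$, and $|\partial\Delta_j|\le18$. For $e\in\partial\Delta_j$, let $m_e$ be its end in $\Delta_j$. The other end lies outside $Q_j$ or inside $Q_{j-1}$. By the preceding observation, $m_e$ belongs to $M_j$ or is adjacent to $M_{j-1}$. Thus $m_e\in K_j$.

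Let $\mathcal T_e$ be the side of $e$ not containing $v$. We claim that
$$1_{\Delta_j}=\sum_{e\in\partial\Delta_j}\pm1_{P_j(m_e)\cap\mathcal T_e},\tag{3.7}$$
where the sign is positive exactly when $m_e\in\mathcal T_e$. Both sides vanish on $M_{j-1}$. At a vertex $u$ in a component $P$ of $\mathcal T\setminus M_{j-1}$, the right side counts the entries into $\Delta_j\cap P$ minus the exits from it along the path from $v$ to $u$. Since $v\notin\Delta_j$, the claim follows.

By (3.6), $|y|_{P_j(m_e)\cap\mathcal T_e,\,v}\le b_{j,m_e}(y)$. The left side vanishes unless $d(v,m_e)\le R$, and in that case $m_e\in S$. Summing (3.7) over $j$, we obtain
$$|y|_{S,v}=|y|_{Q,v}\le18\sum_j\max_{m\in K_j\cap S}b_{j,m}(y),$$
where an empty maximum is zero. For disjoint pieces and fixed $j$, the maximizing vertices are distinct. Minkowski's inequality now gives (3.5).

**Step 3. Estimates on trees.**

By the Cauchy-Schwarz inequality, Lemma 2.7 and (3.4),
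$$\mathbb E\,B_{j,k}(x_\varepsilon)^4\le\min\{2^k,|K_j|\}\sum_{m\in K_j}\mathbb E\,b_{j,m}(x_\varepsilon)^4\lesssim\min\{2^{k-j},1\}N_{j-1}(x)^4.$$
The maximizing sets $I$ for $x_1,\dots,x_n$ have a union of size at most $\min\{n2^k,|K_j|\}$. Hence (3.4) also gives
$$\sum_iB_{j,k}(x_i)^2\lesssim\min\{n2^{k-j},1\}N_{j-1}(x)^2.$$

Put $\alpha_j=2^{-\theta j}N_{j-1}(x)$, so that $\sum_j\alpha_j^2\le[x]^2$. From (3.5) and Minkowski's inequality,
$$2^{-\theta k}\big(\mathbb E\,N_k(x_\varepsilon)^2\big)^{1/2}\lesssim\sum_j2^{\theta(j-k)}\min\{2^{k-j},1\}^{1/4}\alpha_j,$$
$$2^{-\theta k}\Big(\sum_iN_k(x_i)^2\Big)^{1/2}\lesssim\sum_j2^{\theta(j-k)}\min\{n2^{k-j},1\}^{1/2}\alpha_j.$$
The right sides are convolutions. Since $0<\theta<\frac14$, their kernels have $\ell_1(\mathbb Z)$ norms $\lesssim1$ and $\lesssim n^\theta$, respectively. Young's inequality shows that, on every finite tree with degrees at most 3,
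$$\big(\mathbb E[x_\varepsilon]^2\big)^{1/2}\lesssim[x],\qquad\Big(\sum_i[x_i]^2\Big)^{1/2}\lesssim n^\theta[x].\tag{3.8}$$

**Step 4. Passage to graphs of large girth.**

Put $\nu=\lceil2^{2R/\theta}\rceil$. Call $(G,R)$ *admissible* if $G$ is a finite connected cubic graph of girth greater than $3\cdot4^R\nu$. By Lemma 2.6, such a graph exists for every $R$. Let $V$ be its vertex set. Let $X=X(G,R)$ be the space of real functions on its arcs, with the norm
$$\|y\|_X^2=[y]^2+\|y\|_2^2.$$
We show that all $x_1,\dots,x_n\in X$ satisfy
$$\mathbb E\|x_\varepsilon\|_X^2\lesssim\sum_i\|x_i\|_X^2,\qquad\sum_i\|x_i\|_X^2\lesssim n^{2\theta}\,\mathbb E\|x_\varepsilon\|_X^2.\tag{3.9}$$

A piece has at most $2^R$ vertices, and disjoint pieces involve disjoint sets of arcs. Hölder's inequality therefore gives $N_k(y)\le2^R2^{k\theta/2}\|y\|_p$, for scalar or vector-valued $y$. Hence
$$[y]\lesssim2^R\|y\|_p.\tag{3.10}$$

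Write $x=(x_1,\dots,x_n)=x'+x''$, where $x'$ is the restriction of $x$ to $\nu$ arcs on which $|x|$ is largest. Then $\|x''\|_\infty\le\nu^{-1/2}\|x\|_2$, and so
$$\|x''\|_p\le\|x''\|_\infty^\theta\|x\|_2^{1-\theta}\le2^{-R}\|x\|_2.$$
Since $2<p<4$, Lemma 2.7 applied at each arc gives $\mathbb E\|x''_\varepsilon\|_p^2\lesssim\|x''\|_p^2$. Hölder's inequality gives $\sum_i\|x_i''\|_p^2\le n^\theta\|x''\|_p^2$. Combining these bounds with (3.10), we find that
$$[x'']^2\lesssim\|x\|_2^2,\qquad\mathbb E[x''_\varepsilon]^2\lesssim\|x\|_2^2,\qquad\sum_i[x_i'']^2\lesssim n^\theta\|x\|_2^2.\tag{3.11}$$

We next transfer $x'$ to a tree. Let $V_0$ be the set of initial vertices of the $\nu$ chosen arcs. Fewer than $3\cdot4^R\nu$ vertices lie within distance $2R$ of $V_0$, so these vertices induce a forest. Turn the forest into a tree $\mathcal T$ by repeatedly joining two vertices of degree at most 1 in different components. All degrees remain at most 3.

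The new edges join only vertices at distance exactly $2R$ from $V_0$. A piece that meets $V_0$, in either graph, lies together with its root within distance $2R-2$ of $V_0$. Hence these pieces, and the geodesics used in (3.1), are the same in $G$ and in $\mathcal T$. All other pieces contribute zero for functions supported on the chosen arcs. Thus (3.8) applies to $x'$.

Since $[x']\le[x]+[x'']\lesssim[x]+\|x\|_2$, we conclude from (3.8) and (3.11) that
$$\mathbb E[x_\varepsilon]^2\lesssim[x]^2+\|x\|_2^2,\qquad\sum_i[x_i]^2\lesssim n^{2\theta}\big([x]^2+\|x\|_2^2\big).$$
Now (3.9) follows from (3.3) and $\|x\|_2^2=\sum_i\|x_i\|_2^2=\mathbb E\|x_\varepsilon\|_2^2$.

We also record a bound for the unit vector $\delta_e$ of an arc. At most one member of a disjoint family of pieces contains its initial vertex. Hence $N_k(\delta_e)\le1$, and
$$\|\delta_e\|_X\lesssim1.\tag{3.12}$$

**Step 5. Construction of $E$.**

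Define
$$F(r)=(1-r/R)_+^2,\qquad\Psi(r)=2F(r+1)-F(r)\qquad(r\ge0),$$
$$D(r)=R\big(\Psi(r-1)-\Psi(r)\big)\qquad(r\ge1).$$
The second differences of $F$ lie in $[0,2/R^2]$. Thus both $g=F$ and $g=D$ vanish for $r>R$ and satisfy $|g(r)-g(r+1)|\le6/R$.

For any function $g$ on $\{1,\dots,R\}$ and any arc $(v,w)$, define $g_{vw}\in\mathbb R^V$ by $g_{vw}(u)=g(d(v,u))$ on $T(v,w)$ and $g_{vw}=0$ elsewhere. For $g\in\{F,D\}$ and $x\in X$, summation by parts and the Cauchy-Schwarz inequality give
$$\Big|\sum_{u\in T(v,w)}g_{vw}(u)x_v(u)\Big|\le6|x|_{T(v,w),v}\le6\|x\|_X.\tag{3.13}$$

We construct two norms on $\mathbb R^V$ that satisfy
$$\|y\|_\infty\lesssim\|y\|\le\|y\|_2,\qquad\|F_{vw}\|\lesssim1,\qquad\|D_{vw}\|\lesssim1.\tag{3.14}$$
Duals of norms on $\mathbb R^V$ are taken with respect to the usual scalar product.

First, identify $y\in\mathbb R^V$ with the arc function $(u,u')\mapsto y(u)$. This defines a subspace $Y$ of $X$. We have $\|y\|_Y\ge\|y\|_2$, and $\|\delta_u\|_Y\lesssim1$ by (3.12). Also, (3.13) gives $|\langle g_{vw},y\rangle|\le6\|y\|_Y$ for $g\in\{F,D\}$. Hence the norm of $Y^*$ satisfies (3.14).

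Second, put $\Lambda_gx=\sum_{(u,u')}x(u,u')g_{uu'}$, where the sum is over all arcs. Then
$$(\Lambda_gx)(v)=\sum_{w\sim v}\ \sum_{u\in T(v,w)}g_{vw}(u)x_v(u).$$
Thus $\|\Lambda_gx\|_\infty\le18\|x\|_X$ for $g\in\{F,D\}$. Let $Z$ be $\mathbb R^V$ with the quotient norm induced by
$$X\oplus_2X\oplus_2\ell_2(V)\ni(x,\tilde x,y)\mapsto\Lambda_Fx+\Lambda_D\tilde x+y.$$
The preceding bound and (3.12) show that the norm of $Z$ satisfies (3.14).

There are countably many admissible pairs, up to isomorphism. Summing over all of them, put
$$\mathcal X=\Big(\sum X\oplus_2X\oplus_2X\oplus_2\ell_2(V)\Big)_{\ell_2},\qquad E_0=\Big(\sum Y\oplus_2Z\Big)_{\ell_2}.$$
Both inequalities (3.9) pass to $\ell_2$-sums, so $\mathcal X$ has type 2.

Let $x_1,\dots,x_n\in\mathcal X$ have nonincreasing norms. Applying the second inequality to the first $m$ vectors gives
$$m\|x_m\|^2\lesssim m^{2\theta}\,\mathbb E\Big\|\sum_{i\le m}\varepsilon_ix_i\Big\|^2\le m^{2\theta}\,\mathbb E\Big\|\sum_{i\le n}\varepsilon_ix_i\Big\|^2.$$
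Since $\sum_mm^{-q(1/2-\theta)}<\infty$, the space $\mathcal X$ has cotype $q$. The space $E_0$ is a quotient of a subspace of $\mathcal X$. By Lemma 2.5, it has type 2 and cotype $q$.

Replace the norm of each finite-dimensional summand of $E_0$ by a smooth and strictly convex norm within a factor 2 of it. Let $E$ be the resulting $\ell_2$-sum. It is isomorphic to $E_0$, and it is separable, reflexive, smooth and strictly convex.

In $E$ and in $E^*$, a bounded sequence converges weakly exactly when it converges in each summand. If its norms also converge to the norm of the limit, its tails are uniformly small. This gives the Kadec-Klee property. The mapping $J$ acts separately and continuously on each summand, so it is weakly sequentially continuous.

**Step 6. Two configurations of vectors.**

Fix an admissible pair and a norm on $\mathbb R^V$ satisfying (3.14). Let $\|\cdot\|_*$ be its dual norm.

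*A slowly varying function that is almost a divergence.* Put $\psi_v(u)=\Psi(d(u,v))$. Note that $\Psi(0)\ge\frac34$ and that $\Psi(r)=0$ for $r\ge R$. For $v\sim w$, we have $\psi_v-\psi_w=(D_{wv}-D_{vw})/R$. Therefore
$$\|\psi_v\|\gtrsim1,\qquad\|\psi_v-\psi_w\|\lesssim1/R\quad(v\sim w).\tag{3.15}$$

Let $h(r)=F(r)-\frac432^{-r}$ for $1\le r\le R$, and let $h(R+1)=0$. Put $\omega_{vw}=h_{wv}-h_{vw}$. The set $T(v,w)$ has $2^{r-1}$ vertices at distance $r$ from $v$, so $\|h_{vw}-F_{vw}\|_2\le1$.

The function $\sum_{w\sim v}\omega_{vw}$ equals $3h(1)$ at $v$. It equals $2h(r+1)-h(r)$ at distance $r\in[1,R]$ from $v$, and it vanishes farther away. Its difference from $\psi_v$ is therefore $F(1)-1$ at $v$, is $\frac432^{-R}$ at distance $R$, and is zero elsewhere. This difference has $\ell_2$ norm at most $3/R$. Thus
$$\omega_{vw}=-\omega_{wv},\qquad\|\omega_{vw}\|\lesssim1,\qquad\Big\|\psi_v-\sum_{w\sim v}\omega_{vw}\Big\|\lesssim1/R.\tag{3.16}$$

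*An almost harmonic function with large increments.* Let $L=R/16$. Let $\sigma_r(v)\in\mathbb R^V$ be the uniform probability vector on the vertices at distance $r$ from $v$, and put
$$a_v=\frac1L\sum_{r=1}^L\sigma_r(v).$$
For $1\le r\le L$, we have $\sum_{w\sim v}\sigma_r(w)=2\sigma_{r+1}(v)+\sigma_{r-1}(v)$. Hence
$$\sum_{w\sim v}(a_w-a_v)=\frac1L\big(2\sigma_{L+1}(v)-2\sigma_1(v)+\sigma_0(v)-\sigma_L(v)\big),$$
which has $\ell_1$ norm at most $6/L$.

For $v\sim w$, the vectors $a_v$ and $a_w$ give $T(w,v)$ the masses $\frac23$ and $\frac13$, respectively. Since $F(L+1)\ge\frac34$,
$$\langle a_v-a_w,F_{wv}\rangle\ge\tfrac23F(L+1)-\tfrac13\ge\tfrac16.$$
By (3.14), $\|y\|_*\lesssim\|y\|_1$ and $\|F_{wv}\|\lesssim1$. It follows that
$$\|a_v\|_*\lesssim1,\qquad\|a_v-a_w\|_*\gtrsim1\quad(v\sim w),\qquad\Big\|\sum_{w\sim v}(a_v-a_w)\Big\|_*\lesssim1/R.\tag{3.17}$$

The space $E_0$ contains $Z$ and $Y=(Y^*)^*$, while $E_0^*$ contains $Y^*$ and $Z^*$. Consequently, for every $R$, the space $W$ contains vectors satisfying (3.15) and (3.16), and vectors satisfying (3.17) in the norm of $W$. From now on, the implicit constants may also depend on that norm. They do not depend on $R$ or $G$.

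**Step 7. Proof of (a).**

By Lemma 2.4, there is a ball in $O$, with center $x_0$, on which $\|Ax\|\le M$. By (3.17), there is $\rho>0$, independent of $R$, such that all points $z_v=x_0+\rho a_v$ lie in this ball. Summing over the edges of $G$ gives
$$\sum_{\{v,w\}}\langle Az_v-Az_w,z_v-z_w\rangle=\sum_v\Big\langle Az_v,\sum_{w\sim v}(z_v-z_w)\Big\rangle\lesssim\frac{M\rho|V|}R.$$
There are $\frac32|V|$ edges. Hence some edge satisfies
$$0\le\langle Az_v-Az_w,z_v-z_w\rangle\lesssim M\rho/R,\qquad\|z_v-z_w\|\gtrsim\rho.$$
Letting $R\to\infty$ proves (a).

**Step 8. Proof of (b).**

Any two points of $U_W$ are joined within $U_W$ by a path whose length is bounded by an absolute constant. Hence $A$ is bounded, say by $M$. Suppose that (b) fails. Since $U_W$ is connected, we may replace $A$ by $-A$ if necessary and assume that $\langle Ax,x\rangle\ge c>0$ on $U_W$.

Put $\xi_v=A(\psi_v/\|\psi_v\|)$. By (3.15) and uniform continuity, $\|\xi_v-\xi_w\|\le\eta_R$ for $v\sim w$, where $\eta_R\to0$ as $R\to\infty$. Using (3.16), we obtain
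$$\begin{aligned}c|V|\lesssim\sum_v\langle\xi_v,\psi_v\rangle&=\sum_{\{v,w\}}\langle\xi_v-\xi_w,\omega_{vw}\rangle+\sum_v\Big\langle\xi_v,\psi_v-\sum_{w\sim v}\omega_{vw}\Big\rangle\\&\lesssim|V|\Big(\eta_R+\frac MR\Big).\end{aligned}$$
This is impossible for large $R$, and the theorem is proved. $\square$

**Remark 3.2** The restriction $q>2$ is sharp. By Kwapień's theorem [15], a space of type 2 and cotype 2 is isomorphic to a Hilbert space, where the identity violates both (a) and (b). By Remark 2.1, the space in Theorem 3.1 cannot be superreflexive either. The theorem concerns uniform estimates, and it does not exclude the convergence of particular iterative methods in $E$.

In the corollaries, $E$ is the space constructed in Theorem 3.1. The first shows that no monotone substitute for $J$ makes (1.1) uniformly monotone on a convex set with nonempty interior.

**Corollary 3.3** *Let $C\subset E$ be convex with nonempty interior, and let $f$ satisfy (A1), (A2) and (A4). Then there are $x_n,y_n\in C$ with*
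$$\inf_n\|x_n-y_n\|>0,\qquad f(x_n,y_n)+f(y_n,x_n)\to0.$$
*The same holds for the bifunction $f(u,y)+r^{-1}\langle Bu-\xi,y-u\rangle$, for every monotone $B:C\to E^*$, every $\xi\in E^*$ and every $r>0$.*

*Proof* For $x\in\operatorname{int}C$, the convex lower semicontinuous function $f(x,\cdot)$ is continuous at $x$. It therefore has a subgradient $Ax$ there. By (A1) and (A2),
$$0\le-f(x,y)-f(y,x)\le\langle Ax-Ay,x-y\rangle,\qquad\forall x,y\in\operatorname{int}C.$$
Apply Theorem 3.1(a). The regularized bifunction satisfies the same three conditions. $\square$

**Corollary 3.4** *No coercive mapping $A:E\to E^*$ is uniformly continuous on bounded sets.*

*Proof* Apply Theorem 3.1(b) to $x\mapsto A(rx)$ for a sufficiently large $r$. $\square$

The next corollary applies to every way of selecting approximate solutions, whether or not it uses a resolvent.

**Corollary 3.5** *Let $C$ be the closed unit ball of $E$. For $\xi\in U_{E^*}$, let $f_\xi(x,y)=\langle\xi,x-y\rangle$. Each $f_\xi$ has a unique equilibrium point in $C$. However, if $0\le\epsilon<1$, there is no uniformly continuous $s:U_{E^*}\to C$ such that*
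$$f_\xi(s(\xi),y)\ge-\epsilon,\qquad\forall y\in C,\ \forall\xi\in U_{E^*}.$$

*Proof* Equilibrium points are the maximizers of $\xi$ on $C$. Reflexivity and strict convexity give existence and uniqueness. The displayed condition means that $\langle\xi,s(\xi)\rangle\ge1-\epsilon$, which contradicts Theorem 3.1(b) for $W=E^*$. $\square$

Finally, the construction has a consequence for metric embeddings.

**Corollary 3.6** *Let $G_n$ be finite connected cubic graphs with girth tending to infinity. There are maps $\Phi_n:V(G_n)\to E$, a constant $K$ and a function $\varrho$ with $\varrho(t)\to\infty$ as $t\to\infty$, such that*
$$\varrho(d(u,v))\le\|\Phi_n(u)-\Phi_n(v)\|\le K\,d(u,v)$$
*for all $n$ and all $u,v\in V(G_n)$. In particular, for every $q>2$, some expander embeds coarsely into a reflexive space of type 2 and cotype $q$.*

*Proof* It suffices to work in $E_0$. For each $R\in\{16,32,64,\dots\}$ such that $(G_n,R)$ is admissible, let the coordinate of $\Phi_n(v)$ in $Z(G_n,R)$ be $\psi_v$. Let all other coordinates be zero. The upper bound follows from (3.15), since $\sum_RR^{-2}<\infty$.

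If $d(u,v)\ge R$, then $(\psi_v-\psi_u)(v)=\Psi(0)\ge\frac34$. By (3.14), $\|\psi_v-\psi_u\|_Z\gtrsim1$. Given $N$, all but finitely many $G_n$ are admissible for the first $N$ values of $R$, and the exceptional graphs have bounded diameter. Thus $\|\Phi_n(u)-\Phi_n(v)\|\gtrsim\sqrt N$ whenever $d(u,v)$ is sufficiently large, uniformly in $n$. This gives the lower bound. The last assertion follows from Lemma 2.6. $\square$

**Remark 3.7** Lafforgue [16] constructed expanders that embed coarsely into no space of type greater than 1. Corollary 3.6 shows that cubic expanders with girth tending to infinity never have this property. It also gives a negative answer to the question, associated with Pisier [17] and with Mendel and Naor [18], of whether finite cotype rules out coarse embeddings of all expanders. It makes no assertion about uniformly convex targets.
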